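# Who Must Be Correlated? Extreme Equilibria and Dynkin Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generic finite game, a mediator who correlates everybody can improve any Nash equilibrium with three or more randomizing agents. We ask who must be correlated with whom. Suppose the mediator secretly draws one link of a network and couples only the recommendations of its endpoints. All Nash equilibria of generic games remain locally extreme if and only if every component of the network is a Dynkin or extended Dynkin diagram of type ADE. For any family of admissible groups, local extremality generically depends only on support sizes, and we give the exact criterion. It follows that, generically, a device seen by three suitably chosen agents raises the welfare of any equilibrium with three or more randomizing agents, and every equilibrium in which all of $n\ge4$ agents randomize is Pareto dominated by a correlated equilibrium.

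## 1. Introduction

A correlated equilibrium is usually pictured as the work of a mediator who coordinates all agents at once. Actual coordination is often narrower. Three firms in a large industry may share a pricing service. Two neighbors may occasionally receive linked advice from a platform without knowing when.

Rudov, Sandomirskiy, and Yariv (2026), henceforth RSY, show that a Nash equilibrium of a generic game is an extreme correlated equilibrium exactly when at most two agents randomize. With three or more, an unrestricted mediator can improve almost every objective by a small change in play. How much of the mediator's reach does this require?

For intuition, let each agent in a connected network mix over two actions, and let the mediator correlate only linked pairs. Each link supplies one parameter, a covariance. To move away from the equilibrium in two opposite directions, the mediator must keep each agent indifferent after both of her recommendations. Adjusting the marginal probabilities takes care of one condition per agent. The covariances must take care of the other. The network therefore needs more links than agents.

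If agent $i$ mixes over $d_i+1$ actions, link $ij$ supplies $d_id_j$ parameters and agent $i$ imposes $d_i^2$ conditions on them. The surplus is
$$\sum_{\text{links } ij}d_id_j-\sum_i d_i^2 .$$
This is the negative of the Tits form, whose sign singles out the Dynkin diagrams in representation theory. Counting does not settle the question, because the conditions can be linearly dependent even in generic games. Our main task is to determine their exact rank.

**Networks.** Section 3 classifies the networks on which no equilibrium of a generic game loses its local extremality. They are those with spectral radius at most $2$. A star with four leaves is one of them, and a star with five is not. We also give an exact criterion for an individual equilibrium and any family of admissible groups.

**Welfare and Pareto improvements.** Section 4 shows that, in generic games, RSY's welfare improvement never requires correlating more than three agents. It also gives the sharp support condition for generic Pareto improvability with $n\ge4$ agents, of whom $k\ge3$ randomize. RSY's condition is $k\ge8+\log_2n$, which requires twelve agents. Ours holds whenever $2^k-2k-1\ge n$.

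**Markov networks and private information.** Section 5 obtains the same classification when recommendations form a Markov network. It then treats generic two-agent Bayesian games with full-support priors. There, extremality fails exactly when at least two types of one agent and at least three types of the other randomize.

### Related literature

Correlated equilibrium is due to Aumann (1974). Extremality of Nash equilibria with two agents was established by Cripps (1995), Evangelista and Raghavan (1996), and Canovas, Hansen, and Jaumard (1999). The closest paper is RSY. We borrow its link between extremality and improvability, its use of tangent spaces, and its idea of varying payoffs within a strategic equivalence class. Draisma, Hoyer, and Portakal (2026) study the dimension of the whole correlated equilibrium polytope. These papers place no restriction on the mediator.

Kakade, Kearns, Langford, and Ortiz (2003) represent correlated equilibria of graphical games by Markov networks. In our model the network constrains the mediator and payoffs are unrestricted. Portakal and Sendra-Arranz (2024) and Bouyer, Portakal, and Sendra-Arranz (2025) impose graphical models on dependency equilibria, a solution concept with different incentive conditions.

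On the mathematical side, the role of the Tits form for quiver representations goes back to Gabriel (1972) and Kac (1980). The proof of Lemma 3 adapts Schofield's (1992) analysis of general representations to a multilinear setting. The list of graphs with spectral radius at most $2$ is due to Smith (1970).

## 2. Model

A game $\Gamma$ has agents $N=\{1,\dots,n\}$, finite action sets $A_i$, and utilities $u_i\colon A=\prod_jA_j\to\mathbb R$. A distribution $\mu\in\Delta(A)$ is a correlated equilibrium if all the **slacks**
$$s_{i,a_i,a_i'}(\mu)=\sum_{a_{-i}}\mu(a_i,a_{-i})\big(u_i(a_i,a_{-i})-u_i(a_i',a_{-i})\big)$$
are nonnegative. Nash equilibria are the correlated equilibria that are product distributions. A Nash equilibrium $\nu$ with support $S=\prod_iS_i$ has **profile** $d$, where $d_i=|S_i|-1$.

A property holds in a **generic game** if, for each choice of action sets, it holds on an open set of payoffs of full measure. In a generic game, every Nash equilibrium is **regular** (Harsanyi, 1973): unused actions are strictly suboptimal, and the indifference conditions on the support have an invertible Jacobian. Regularity implies the polygon inequality (RSY; see also McKelvey and McLennan, 1997):
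$$d_i\le\sum_{j\ne i}d_j\qquad\text{for all } i.\tag{1}$$

**Limited correlation.** A **correlation structure** $H$ is a family of subsets of $N$, called groups, that contains all singletons and is closed under taking subsets. Write $H_2$ for the groups with at least two members. We call $H$ a **network** if no group has more than two members. For $C\subseteq N$, let $\langle C\rangle$ be the smallest structure containing $C$.

A distribution $\mu$ with marginals $\mu_i$ is **$H$-correlated** if
$$\mu=\sum_{C\in H}p_C\;\mu^C\otimes\bigotimes_{j\notin C}\mu_j,\tag{2}$$
where $p\in\Delta(H)$ and each $\mu^C\in\Delta(\prod_{i\in C}A_i)$ has marginals $(\mu_i)_{i\in C}$. The mediator draws a group, couples its members' recommendations, and advises everyone else independently. Since the marginals do not depend on the draw, an agent's recommendation says nothing about which group was drawn.

Let $\mathrm{CE}_H(\Gamma)$ be the set of $H$-correlated distributions that are correlated equilibria. With no links, this is the set of Nash equilibria. For $H=\langle N\rangle$, it is the set of all correlated equilibria. For $H=\langle C\rangle$, it describes a device seen only by the members of $C$.

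**Extremality and improvability.** Since $\mathrm{CE}_H(\Gamma)$ need not be convex, we work locally. A linear objective $f(\mu)=\sum_af(a)\mu(a)$ is **locally improvable** at $\nu$ if there are $\mu\in\mathrm{CE}_H(\Gamma)$ arbitrarily close to $\nu$ with $f(\mu)>f(\nu)$. A Nash equilibrium is **$H$-extreme** if the set of objectives that are not locally improvable has nonempty interior. For $H=\langle N\rangle$, this means that $\nu$ is a vertex of the correlated equilibrium polytope, as in RSY.

**An example.** Four agents choose $a_i=\pm1$ and receive $u_i=a_i\sum_{j\ne i}a_j$. Uniform mixing is a Nash equilibrium. Keeping marginals uniform, the mediator draws each of the pairs $\{1,2\}$ and $\{3,4\}$ with probability $1/4$ and gives it equal recommendations. She draws each other pair with probability $1/8$ and gives it opposite recommendations. Then
$$\mathbb E\Big[\sum_{j\ne i}a_j\,\Big|\,a_i\Big]=a_i\Big(\tfrac14-\tfrac18-\tfrac18\Big)=0,$$
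so everyone is willing to obey. Exchanging "equal" and "opposite" gives a second correlated equilibrium, and the Nash equilibrium is the midpoint of the two. Thus pairwise correlation can destroy extremality, because the incentive effects of different links can cancel.

## 3. A Characterization of Networks That Preserve Extremality

Call $H$ **tame** if it is a network whose adjacency matrix has spectral radius at most $2$. By Smith (1970), this means that each component is a Dynkin or extended Dynkin diagram of type ADE. Equivalently, each component is a subgraph of one of the following:

- a cycle;
- a star with four leaves, or a path with two leaves attached to each end;
- a tree formed by three paths leaving a common hub, with lengths $(2,2,2)$, $(1,3,3)$, or $(1,2,5)$.

**Theorem 1.** *Let $H$ be a correlation structure.*

*(i) If $H$ is tame, every Nash equilibrium of a generic game is $H$-extreme.*

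*(ii) Otherwise, for suitable action sets, there is a nonempty open set of games with a Nash equilibrium that is not $H$-extreme. Moreover, elements of $\mathrm{CE}_H(\Gamma)$ arbitrarily close to it make every agent strictly better off.*

The theorem follows from an exact criterion for individual equilibria. The count from the introduction generalizes to
$$P_H(d)=\sum_{I\in H_2}\prod_{i\in I}d_i-\sum_id_i^2 .$$

To account for dependent conditions, take complex vector spaces $V_i,W_i$ of dimension $d_i$. They represent changes in $i$'s strategy and changes in her payoff differences, respectively. Write $V_J=\bigotimes_{j\in J}V_j$. A **system** $B$ consists of linear maps
$$B_{i,I\setminus i}\colon V_{I\setminus i}\to W_i,\qquad i\in I\in H_2 .$$
An integer vector $0\le r\le d$ is **unavoidable** in $d$ if every system admits subspaces $R_i\subseteq V_i$ and $R_i'\subseteq W_i$, both of dimension $r_i$, such that
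$$B_{i,I\setminus i}\Big(\bigotimes_{j\in I\setminus i}R_j\Big)\subseteq R_i'\qquad\text{for all } i\in I\in H_2.\tag{3}$$
In words, every interaction of size $d$ contains a self-contained part of size $r$. Define
$$\kappa_H(d)=\max\{P_H(r): r\text{ is unavoidable in }d\}.$$
Both $0$ and $d$ are unavoidable, so
$$\max\{0,P_H(d)\}\le\kappa_H(d)\le\max_{0\le r\le d}P_H(r).\tag{4}$$

**Theorem 2.** *In a generic game, a Nash equilibrium with profile $d$ is $H$-extreme if and only if $\kappa_H(d)=0$. If $\kappa_H(d)>0$, every linear objective outside a subspace of codimension $\kappa_H(d)$ is locally improvable.*

The proofs are in Appendix A. The criterion does not involve payoffs. It is also easy to evaluate: by Lemma 3, $\kappa_H(d)$ is almost surely the nullity of an explicit matrix built from Gaussian entries.

For a network with adjacency matrix $G$, we have $P_H(r)=\frac12r^{\top}Gr-r^\top r$. This explains the threshold $2$ in Theorem 1. The star with five leaves has $P_H(d)=1$ when the hub mixes over three actions and each leaf over two. Other networks call for less obvious profiles. The tree with arms of lengths $(1,2,6)$ has $P_H(d)=1$ when $d$ is $12$ at the hub and $(6)$, $(8,4)$, $(10,8,6,4,2,1)$ along the arms.

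With equal supports, the criterion can be read off the network.

**Corollary 1.** *Let $H$ be a network, and let every randomizing agent use $m$ actions. Then*
$$\kappa_H(d)=(m-1)^2\sum_K\max\{0,\ \#\text{links}(K)-\#\text{agents}(K)\},$$
*where $K$ ranges over the components of the network induced on the randomizing agents. In a generic game, such an equilibrium is $H$-extreme if and only if each $K$ has at most one cycle.*

When all pairs are linked and supports are equal, RSY's threshold of three randomizing agents therefore becomes four.

With unequal supports, either bound in (4) can be strict. On the complete network, the profiles $(1,1,1,3,6,12,\dots)$ satisfy (1) and have $\kappa_H=0$, however many agents randomize. In the other direction, $(t,t,1,1)$ has $P_H<0$ for $t\ge4$, yet $\kappa_H\ge P_H(2,2,1,1)=3$. Both claims follow from Lemma 4.

## 4. Welfare and Pareto Improvements

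The number $\kappa_H(d)$ also tells us how many agents can be helped at once.

**Proposition 1.** *In a generic game, let $\nu$ be a Nash equilibrium with $\kappa_H(d)>0$. Then utilitarian welfare $\sum_iu_i$ is locally improvable. For any set of at most $\kappa_H(d)$ agents, there are elements of $\mathrm{CE}_H(\Gamma)$ arbitrarily close to $\nu$ that all these agents strictly prefer to $\nu$.*

For example, suppose all agents mix over two actions and the network is connected with average degree at least four. Then pairwise correlation generically benefits everyone.

Next consider a device seen by one fixed group. By Theorem 1, a pair is generically too small to destroy extremality. A well-chosen trio is always enough.

**Proposition 2.** *In a generic game, let $\nu$ be a Nash equilibrium with at least three randomizing agents. There is a set $C$ of three agents, depending only on the profile of $\nu$, such that $\nu$ is not $\langle C\rangle$-extreme and utilitarian welfare is locally improvable within $\mathrm{CE}_{\langle C\rangle}(\Gamma)$.*

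The other agents may adjust their mixing probabilities, but they receive no signal.

Finally, consider the unrestricted mediator, and put
$$Q(d)=P_{\langle N\rangle}(d)=\prod_i(d_i+1)-1-\sum_id_i(d_i+1).$$

**Proposition 3.** *Let $d$ satisfy (1) and have $k\ge3$ positive entries. Then $\kappa_{\langle N\rangle}(d)=Q(d)\ge2^k-2k-1$.*

*(i) If $Q(d)\ge n$, then in a generic game, every Nash equilibrium with profile $d$ is strictly worse for all agents than some correlated equilibrium.*

*(ii) If $Q(d)<n$ and $n\ge4$, then a nonempty open set of games with $|A_i|=d_i+1$ has a Nash equilibrium with profile $d$ that is Pareto optimal among all correlated equilibria.*

RSY identify $Q(d)$ as the generic dimension of the face containing the equilibrium when $k\ge12$. Proposition 3 extends this to all $k\ge3$. Since $2^n-2n-1\ge n$ for $n\ge4$, part (i) covers every equilibrium in which all of $n\ge4$ agents randomize. The proofs are in Appendix B.

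## 5. Markov Networks and Private Information

A second way to limit correlation is to require that recommendations factor over groups. Call $\mu$ **$H$-Markov** if $\mu(a)=\prod_{C\in H}\psi_C(a_C)$ for some nonnegative functions $\psi_C$. When $H$ consists of the cliques of a graph, these are the usual Markov networks.

**Proposition 4.** *Theorem 1 remains true if "$H$-correlated" is replaced by "$H$-Markov" in the definition of $\mathrm{CE}_H(\Gamma)$.*

Networks also arise from private information. Consider two agents with finite type sets and a fixed full-support prior. Payoffs depend on both actions and both types. In the agent normal form, each type is a separate player. Its correlated equilibria describe a mediator who draws an action for every type, with each agent learning only the action for her realized type (Forges, 1993).

The **outcome** of such an equilibrium lists the joint distribution of actions for each pair of opposing types. These outcomes form a polytope.

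**Proposition 5.** *For generic payoffs, consider a Bayes–Nash equilibrium in which $p$ types of agent 1 and $q$ types of agent 2 randomize. Its outcome is an extreme point of this polytope if and only if $(p-1)(q-1)\le1$.*

The classical two-agent extremality result thus survives with two types on each side, and can fail once a third type is added. Here the two-sided perturbations leave the agents' own payoffs unchanged, so the gain goes to a designer with some other objective. Appendix C contains the proofs.

## 6. Discussion

In generic games, whether limited correlation destroys extremality depends only on the admissible groups and on how many actions each agent uses. Little reach is needed: one suitable trio always suffices when three agents randomize, and with equal supports so do two cycles in one component of randomizing agents.

The statements about $H$-extremality are local. A tame network may support a better equilibrium far from $\nu$, as a single link does in Aumann's game of chicken. Our agents also see only one recommendation each. If every link carried a separately observed signal, an agent would have to be indifferent after every combination of signals. We leave that model open.

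## Appendix A. Proofs Pertaining to Extremality

We identify a tangent space with the kernel of a linear map, compute the generic dimension of that kernel, and then return to the nonlinear problem.

### A.1 The Tangent Space

Fix a Nash equilibrium $\nu$ with support $S$. Let $V_i\subset\mathbb R^{S_i}$ consist of the vectors whose entries sum to zero, and put $V_\varnothing=\mathbb R$. For $x_i\in\Delta(S_i)$, write $x_I=\bigotimes_{i\in I}x_i$ and $x_{-I}=x_{N\setminus I}$. Since $\mathbb R^{S_i}=\mathbb Rx_i\oplus V_i$, each $\mu\in\mathbb R^S$ has a unique expansion about $x$, in the style of Bahadur (1961):
$$\mu=\sum_{I\subseteq N}\tau_I\otimes x_{-I},\qquad\tau_I\in V_I.\tag{5}$$
The tensor $\mu$ has mass one and marginals $x$ exactly when $\tau_\varnothing=1$ and all $\tau_{\{i\}}=0$. Expanding each distribution about its own marginals gives smooth coordinates $(x,(\tau_I)_{|I|\ge2})$ on $\Delta(S)$ near $\nu$.

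**Lemma 1.** *Near $\nu$, a distribution in $\Delta(S)$ is $H$-correlated if and only if its coordinates satisfy $\tau_I=0$ for all $I\notin H$. These distributions form a manifold $M$ whose tangent space at $\nu$ is*
$$E=\bigoplus_{\varnothing\ne I\in H}V_I\otimes\nu_{-I}.$$

*Proof.* The term of (2) indexed by $C$ has an expansion involving only subsets of $C$, which proves necessity. For sufficiency, let $h=|H_2|$; the case $h=0$ is trivial. The distribution is the average of $(x_I+h\tau_I)\otimes x_{-I}$ over $I\in H_2$. Near $\nu$, each $x_I+h\tau_I$ is positive and has marginals $(x_i)_{i\in I}$. Differentiating (5) gives $E$. ∎

Fix $a^*\in S$ and let $W_i=\mathbb R^{S_i\setminus\{a_i^*\}}$. Let $F_i\colon\mathbb R^{S_{-i}}\to W_i$ be the linear map that gives $i$'s expected payoffs relative to $a_i^*$. Define
$$\Phi(\mu)=\big(F_i(\mu(a_i,\cdot))\big)_{i\in N,\ a_i\in S_i},\qquad T=E\cap\ker\Phi .$$
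Thus $\Phi(\mu)=0$ says that each agent is indifferent over $S_i$ after every recommendation.

For $J\not\ni i$, define $B^x_{i,J}\colon V_J\to W_i$ by $B^x_{i,J}v=F_i(v\otimes x_{-(J\cup i)})$. Substitute (5) and split $\mathbb R^{S_i}=\mathbb Rx_i\oplus V_i$. Then $\Phi(\mu)=0$ becomes, for every $i$,
$$\sum_{J\not\ni i}B^x_{i,J}\,\tau_J=0,\tag{6}$$
$$\sum_{I\ni i}(\mathrm{id}\otimes B^x_{i,I\setminus i})\,\tau_I=0.\tag{7}$$
Write $B=B^\nu$. Indifference at $\nu$ gives $B_{i,\varnothing}=0$. The Jacobian in the definition of regularity is the block matrix $(B_{i,\{j\}})$, with zero diagonal blocks.

For any system $B$, define
$$L_B\colon\bigoplus_{I\in H_2}V_I\to\bigoplus_iV_i\otimes W_i,\qquad(L_B\tau)_i=\sum_{I\in H_2,\ I\ni i}(\mathrm{id}\otimes B_{i,I\setminus i})\,\tau_I .$$

**Lemma 2.** *If $\nu$ is regular, the map $\tau\mapsto(\tau_I)_{I\in H_2}$ is an isomorphism from $T$ onto $\ker L_B$.*

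*Proof.* Expand $\tau\in E$ about $\nu$. Since $B_{i,\varnothing}=0$, the singleton terms drop out of (7), which becomes $L_B\tau=0$. The Jacobian is invertible, so (6) determines the singleton terms uniquely from the others. ∎

### A.2 The Generic Rank

**Lemma 3.** *The minimum of $\dim\ker L_B$ over real systems, or over complex systems, equals $\kappa_H(d)$.*

*Proof.* The minors of $L_B$ are real polynomials in $B$, so the two minima agree. Call the common value $k_0$ and work over $\mathbb C$. Write $d^I=\prod_{i\in I}d_i$ and $R_I=\bigotimes_{i\in I}R_i$.

If (3) holds, then $L_B$ maps $\bigoplus_IR_I$ into $\bigoplus_iR_i\otimes R_i'$. Its kernel therefore has dimension at least $P_H(r)$. Hence $k_0\ge\kappa_H(d)$.

For the converse, let $\mathcal B$ be the space of systems and $\mathcal U\subseteq\mathcal B$ the dense Zariski-open set on which the nullity is $k_0$. On $\mathcal U$, the cokernel has dimension $c=k_0-P_H(d)$. A functional on the target of $L_B$ is a tuple $\varphi$ of bilinear forms $\varphi_i$ on $V_i\times W_i$. It annihilates the image exactly when
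$$\sum_{i\in I}\varphi_i\Big(v_i,\ B_{i,I\setminus i}\bigotimes_{j\in I\setminus i}v_j\Big)=0\qquad\text{for all }I\in H_2,\ v_j\in V_j.\tag{8}$$
The pairs $(B,\varphi)$ with $B\in\mathcal U$ that satisfy (8) form a vector bundle over $\mathcal U$. It is irreducible of dimension $\dim\mathcal B+c$. On a dense open subset $\mathcal Z$ of the bundle, each $\varphi_i$ has constant rank, say $d_i-r_i$. Let $R_i\subseteq V_i$ and $R'_i\subseteq W_i$ be the left and right kernels of $\varphi_i$. Both have dimension $r_i$.

We bound $\dim\mathcal Z$ by choosing $\varphi$ first. The tuples with these ranks form a variety of dimension $\sum_i(d_i^2-r_i^2)$. Fix one of them and a group $I$. As $B_{i,I\setminus i}$ varies, the $i$th term of (8) ranges over all functionals on $V_I$ that vanish on $R_i\otimes V_{I\setminus i}$. The sum therefore ranges over the annihilator of $R_I$.

So (8) imposes exactly $d^I-r^I$ independent linear conditions on the maps indexed by $I$. Different groups involve different maps. Consequently,
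$$\dim\mathcal B+c\le\sum_i(d_i^2-r_i^2)+\dim\mathcal B-\sum_{I\in H_2}(d^I-r^I).$$
This reads $c\le P_H(r)-P_H(d)$, that is, $k_0\le P_H(r)$.

It remains to show that $r$ is unavoidable. In (8), take $v_j\in R_j$ for all $j\ne i$ and let $v_i$ be arbitrary. Only the $i$th term survives, and its vanishing gives (3). Thus all systems in the projection of $\mathcal Z$, a dense set, admit subspaces as in (3). The set of systems admitting such subspaces is closed because Grassmannians are compact. It is therefore all of $\mathcal B$. ∎

In a network, write $j\sim i$ if $i$ and $j$ are linked. Let $e_i$ be the $i$th unit vector.

**Lemma 4.** *Let $H$ be a network.*

*(a) If $d_i\ge\sum_{j\sim i}d_j$, replacing $d_i$ by $0$ does not change $\kappa_H$.*

*(b) If $s\sim t$, $d_s>\sum_{j\sim s,\,j\ne t}d_j$, and $d_t>\sum_{j\sim t,\,j\ne s}d_j$, then $\kappa_H(d)\ge\kappa_H(d-e_s-e_t)$.*

*Proof.* (a) For generic $B$, the combined map $\bigoplus_{j\sim i}V_j\to W_i$ is injective. Hence $(L_B\tau)_i=0$ holds exactly when $\tau$ vanishes on all links at $i$. The remaining equations are those of a generic system without $i$. Apply Lemma 3.

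(b) In any system, the images of the maps $B_{s,\{j\}}$ with $j\ne t$ lie in a hyperplane $R'_s\subset W_s$. The preimage of $R'_s$ under $B_{s,\{t\}}$ contains a hyperplane $R_t\subset V_t$. Choose $R'_t$ and $R_s$ symmetrically, and take whole spaces for all other agents. Then (3) holds, so $d-e_s-e_t$ is unavoidable in $d$. Any vector unavoidable in $d-e_s-e_t$ is then unavoidable in $d$. ∎

### A.3 Generic Games

Fix $A$ and $S$. Consider all pairs $(u,\nu)$ in which $\nu$ is a product distribution with support $S$ and $F_i(\nu_{-i})=0$ for all $i$. Such a pair is specified by a parameter $z$ consisting of:

- the strategies $\nu_i$;
- the maps $B_{i,J}$ for $\varnothing\ne J\subseteq N\setminus i$;
- the payoffs $u_i(a_i^*,\cdot)$ on $S_{-i}$;
- the payoffs outside $S$.

Indeed, writing $\delta$ for point masses,
$$F_i(\delta_{a_{-i}})=\sum_{J\ne\varnothing}B_{i,J}\Big(\bigotimes_{j\in J}(\delta_{a_j}-\nu_j)\Big).$$
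For agent $i$, the first three items contribute $d_i+d_i(|S_{-i}|-1)+|S_{-i}|=|S|$ free parameters. So $z$ ranges over an open semialgebraic set $Z\subseteq\mathbb R^{n|A|}$, and $u$ is a polynomial function of $z$.

**Lemma 5.** *(a) Let $Y(z)$ be a matrix with polynomial entries. At every Nash equilibrium with support $S$ of a generic game, $Y$ has the largest rank that it attains on $Z$.*

*(b) If $d\neq0$ satisfies (1) and $A=S$, a nonempty open set of games has a regular Nash equilibrium with support $S$.*

*Proof.* (a) The rank drops only within the zero set of a nonzero polynomial. The image of that set under $z\mapsto u$ is semialgebraic of dimension less than $n|A|$, and so is its closure (Bochnak, Coste, and Roy, 1998, Section 2.8). The complement of the closure is open and has full measure.

(b) Arrange $D=\sum_id_i$ coordinates on a circle, with each agent's coordinates consecutive. By (1), $\max_id_i\le D/2$. Rotation by $\max_id_i$ places therefore moves every coordinate to a different agent. Its permutation matrix is invertible and has zero diagonal blocks. Choose $z$ with this matrix as the Jacobian. The resulting equilibrium persists under small payoff changes by the implicit function theorem. ∎

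There are finitely many supports. Lemmas 2, 3, and 5(a) therefore give
$$\dim T=\dim\ker L_B=\kappa_H(d)\quad\text{at every Nash equilibrium of a generic game.}\tag{9}$$

### A.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\nu$ be regular and satisfy (9). Put $\kappa=\kappa_H(d)$.

**Case $\kappa>0$.** In the coordinates $(x,\tau)$ on $M$, equation (7) reads $L_{B^x}\tau=0$. Equation (6) reads
$$F_i(x_{-i})+\sum_{J\in H_2,\ J\not\ni i}B^x_{i,J}\,\tau_J=0\qquad\text{for all } i.\tag{10}$$
The map $L_{B^\nu}$ has the largest possible rank, so the rank of $L_{B^x}$ is constant near $\nu$. Its kernel thus has a basis $\tau^1(x),\dots,\tau^\kappa(x)$ that depends smoothly on $x$.

Substitute $\tau=\sum_\ell t_\ell\tau^\ell(x)$ into (10). At $(x,t)=(\nu,0)$ the equation holds, and its derivative in $x$ is the invertible Jacobian. The implicit function theorem gives a smooth family $\mu(t)\in M$ with $\mu(0)=\nu$ and $\Phi(\mu(t))=0$. Unused actions remain strictly suboptimal for small $t$, so $\mu(t)\in\mathrm{CE}_H(\Gamma)$.

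The derivative of $\mu(t)$ at $0$ is injective and takes values in $T$, so its image is $T$. Every objective that does not vanish on $T$ is therefore locally improvable, and $\nu$ is not $H$-extreme.

**Case $\kappa=0$.** Consider the linear functional
$$\Lambda(\mu)=\mu(A\setminus S)+\sum_i\sum_{a_i,a_i'\in S_i}s_{i,a_i,a_i'}(\mu),$$
which vanishes at $\nu$. Let $\mu\in\mathrm{CE}_H(\Gamma)$ be close to $\nu$. Each term of $\Lambda(\mu)$ is nonnegative, hence at most $\Lambda(\mu)$.

Obtain $\mu'$ from $\mu$ by replacing every action outside $S_i$ with $a_i^*$. This preserves the form (2), so $\mu'\in M$. Moreover, $\|\mu-\mu'\|_1\le2\Lambda(\mu)$. Each coordinate of $\Phi(\mu')$ is a difference of two of the slacks above, evaluated at $\mu'$. Hence $\|\Phi(\mu')\|\le c_1\Lambda(\mu)$ for a constant $c_1$.

Since $T=0$, the linear map $\Phi$ is injective on the tangent space of $M$ at $\nu$. Hence $\|\mu'-\nu\|_1\le c_2\|\Phi(\mu')\|$ near $\nu$. Combining these bounds, for some $\varepsilon>0$,
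$$\Lambda(\mu)\ge\varepsilon\|\mu-\nu\|_1\qquad\text{for all }\mu\in\mathrm{CE}_H(\Gamma)\text{ near }\nu .$$
Thus $\nu$ is a strict local maximizer of every $f$ with $\|f+\Lambda\|_\infty<\varepsilon$. ∎

*Proof of Corollary 1.* The map $L_B$ splits over components. Counting dimensions shows that each contributes at least the stated amount to the kernel. By Lemma 3, it suffices to attain this amount with one system.

Choose a rooted spanning tree of the component, and assign to each non-root agent the link to her parent. If some link lies outside the tree, take one of its endpoints as the root and assign that link to the root. Identify all nonzero $V_i$ and $W_i$ with $\mathbb R^{m-1}$. Set $B_{i,\{j\}}=\mathrm{id}$ if link $ij$ is assigned to $i$, and $B_{i,\{j\}}=0$ otherwise. Then $L_B\tau=0$ says exactly that $\tau$ vanishes on the assigned links, which gives the stated dimension. ∎

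### A.5 Proof of Theorem 1

**Lemma 6.** *If $d$ satisfies (1) and has at least three positive entries, then $Q(r)\le Q(d)$ for all integer vectors $0\le r\le d$.*

*Proof.* Among the maximizers of $Q$, choose $r$ with the largest sum of entries. The indicator of three agents has $Q=1$, while $Q\le0$ on vectors with at most two positive entries. So $r$ has at least three positive entries.

Suppose $r_i<d_i$. By the choice of $r$,
$$0>Q(r+e_i)-Q(r)=\prod_{j\ne i}(1+r_j)-2(r_i+1).$$
Let $a$ be one positive entry among $(r_j)_{j\ne i}$, and let $b\ge1$ be the sum of the rest. The product is at least $(1+a)(1+b)\ge2(a+b)$. Hence $r_i\ge\sum_{j\ne i}r_j$.

As $r$ has at least three positive entries, this can hold for at most one index. Thus $r_j=d_j$ for all $j\ne i$, and $d_i>r_i\ge\sum_{j\ne i}d_j$, contradicting (1). So $r=d$. ∎

**Lemma 7.** *If $H$ is not tame, some $d$ satisfies (1) and has $\kappa_H(d)=P_H(d)\ge n$.*

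*Proof.* Suppose $H$ contains a three-member group $C$. Put $d_i=n$ on $C$ and $d_i=0$ elsewhere. On vectors supported in $C$ we have $P_H=Q$. Lemma 6 and (4) give $\kappa_H(d)=P_H(d)=n^3$.

Otherwise, $H$ is a network with spectral radius above $2$, and $P_H$ is positive at a nonnegative Perron eigenvector. By continuity and homogeneity, $P_H(d)\ge n$ for some nonnegative integer vector $d$. Choose a coordinatewise minimal one. Then (4) gives $\kappa_H(d)=P_H(d)$. If $d_i\ge1$, minimality also gives
$$1\le P_H(d)-P_H(d-e_i)=\sum_{j\sim i}d_j-2d_i+1,$$
which implies (1). ∎

*Proof of Theorem 1.* If $H$ is tame, then $P_H(r)=\frac12r^\top Gr-r^\top r\le0$ for all $r$. Part (i) follows from (4) and Theorem 2.

For (ii), take $d$ from Lemma 7. Intersect the open set from Lemma 5(b) with the generic sets from Theorem 2 and Proposition 1. The proof of Proposition 1, given next, does not use Theorem 1. ∎

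## Appendix B. Proofs Pertaining to Payoffs

### B.1 Proof of Proposition 1

Fix $S$ with $\kappa=\kappa_H(d)>0$ and a set $K$ of at most $\kappa$ agents. We show that, at every equilibrium with support $S$ of a generic game, the functionals $(u_i)_{i\in K}$ are linearly independent on $T$ and $\sum_iu_i$ does not vanish on $T$. The proposition then follows by moving along the family $\mu(t)$ from the proof of Theorem 2.

We first construct one parameter $z'$ at which independence holds. Start from a regular pair $(u,\nu)$ with $\dim T=\kappa$. If none exists, then by (9) generic games have no equilibrium with support $S$.

A nonzero $\tau\in T$ cannot have the form $v\otimes\nu_{-i}$, since its $H_2$-components would vanish, contrary to Lemma 2. So for each $i$, some slice $\tau(a_i,\cdot)$ lies outside $\mathbb R\nu_{-i}$. The same is then true of $\sum_{a_i}w_i(a_i)\tau(a_i,\cdot)$ for some strictly positive $w_i$, which we normalize by $\sum_{a_i}w_i(a_i)\nu_i(a_i)=1$. Choose $b_i\colon S_{-i}\to\mathbb R$ with mean zero under $\nu_{-i}$ such that
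$$\ell_i(\tau):=\sum_{a\in S}w_i(a_i)\,b_i(a_{-i})\,\tau(a)\ne0 .$$

Do this for the members of $K$ in turn, each time taking $\tau$ in the common kernel of the functionals already chosen. The resulting $(\ell_i)_{i\in K}$ are independent on $T$ and vanish at $\nu$. For $i\notin K$, put $w_i=1$ and $b_i=0$, so that $\ell_i=0$.

Now apply a standard change of measure. Define $\nu_i'=w_i\nu_i$ and, on $S$,
$$u_i'(a)=\frac{u_i(a)-u_i(a_i^*,a_{-i})+b_i(a_{-i})}{\prod_{j\ne i}w_j(a_j)} .$$
Let $w(a)=\prod_jw_j(a_j)$. For every $\tau\in\mathbb R^S$,
$$F_i'\big((w\tau)(a_i,\cdot)\big)=w_i(a_i)\,F_i\big(\tau(a_i,\cdot)\big).$$
In particular, $(u',\nu')$ satisfies the indifference conditions and defines a parameter $z'\in Z$.

Multiplication by $w$ maps $\mathbb R\nu\oplus E=\sum_{C\in H}\mathbb R^{S_C}\otimes\nu_{-C}$ onto $\mathbb R\nu'\oplus E'$. It therefore maps $\mathbb R\nu\oplus T$ isomorphically onto $\mathbb R\nu'\oplus T'$. For $\tau\in\mathbb R\nu\oplus T$, the equation $\Phi(\tau)=0$ gives $u_i'(w\tau)=\ell_i(\tau)$. Hence $\dim T'=\kappa$, each $u'_i$ vanishes at $\nu'$, and $(u_i')_{i\in K}$ are independent on $T'$.

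Consider the map $\tau\mapsto(\Phi(\tau),(u_i(\tau))_{i\in K})$ on $E$. In the coordinates $(\tau_I)$, its matrix is polynomial in $z$, and its nullity at $z'$ is $\kappa-|K|$. By Lemma 5(a), its nullity is at most $\kappa-|K|$ at the equilibria of a generic game. Together with (9), this proves independence.

For welfare, take $K=\{1\}$. On $T'$ we then have $\sum_iu'_i=u'_1\neq0$. Apply the same argument to $\tau\mapsto(\Phi(\tau),\sum_iu_i(\tau))$. ∎

### B.2 Proof of Proposition 2

Order the positive entries of the profile as $d_1\ge\dots\ge d_k$. Let $j$ be the largest index with $j\le k-2$ and $d_j\le\sum_{l>j}d_l$. It exists by (1). Put $C=\{j,j+1,j+2\}$ and $(a,b,c)=(d_j,d_{j+1},d_{j+2})$.

We have $\sum_{l>j+2}d_l\le c$. This follows from the maximality of $j$ if $j+2\le k-2$, and from the ordering otherwise. Hence $b\le a\le b+2c$.

For $H=\langle C\rangle$, the vector that equals $d$ on $C$ and $0$ elsewhere is unavoidable. Therefore
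$$\kappa_{\langle C\rangle}(d)\ge g(a):=abc+ab+ac+bc-a^2-b^2-c^2 .$$
If $b=1$, maximality forces $j=k-2$. Then $c=1$, $a\in\{1,2\}$, and $g(a)=1$. If $b\ge2$, then
$$g(b)=b^2(c-1)+c(2b-c)>0,\qquad g(b+2c)=b^2(c-1)+c^2(2b-3)>0,$$
and concavity gives $g(a)>0$. Apply Theorem 2 and Proposition 1 to each of the finitely many structures $\langle C\rangle$. ∎

### B.3 Proof of Proposition 3

Lemma 6 and (4) give $\kappa_{\langle N\rangle}(d)=Q(d)$. Taking $r$ in Lemma 6 to be the indicator of the randomizing agents gives $Q(d)\ge2^k-2k-1$. Part (i) follows from Proposition 1.

For (ii), we must have $k<n$, since $2^n-2n-1\ge n$ for $n\ge4$. Say $d_n=0$. By Lemma 5(b), we can take a generic game with $A=S$ that has a regular equilibrium $\nu$ with support $S$.

Enumerate the slacks with $a_i\ne a_i'$ as $s_\ell$. The space $T$ is the common kernel of the $s_\ell$ and the total mass $\mathbf 1$. Since $\dim T=Q(d)\le n-1$, Appendix B.1 shows that $u_1,\dots,u_{n-1}$ span the dual of $T$. Together with the $s_\ell$ and $\mathbf 1$, they therefore span $\mathbb R^S$.

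Agent $n$ has one action, so her utility affects no incentive constraint. Replace it by $u_n=-\sum_{i<n}u_i-\sum_\ell s_\ell$. The linear map
$$(\lambda,y,c)\mapsto\sum_i\lambda_iu_i+\sum_\ell y_\ell s_\ell-c\mathbf 1$$
is onto $\mathbb R^S$. It vanishes when all $\lambda_i=y_\ell=1$ and $c=0$. The kernel of a surjective linear map varies continuously with the map. So in every nearby game, the corresponding map vanishes at some point with $\lambda$ and $y$ strictly positive.

By regularity, each nearby game has a Nash equilibrium $\tilde\nu$ with support $S$, and all slacks vanish there. For any correlated equilibrium $\mu$ of that game,
$$\sum_i\lambda_iu_i(\mu)=c-\sum_\ell y_\ell s_\ell(\mu)\le c=\sum_i\lambda_iu_i(\tilde\nu).$$
Hence $\tilde\nu$ is Pareto optimal among correlated equilibria. ∎

## Appendix C. Proofs Pertaining to Markov Networks and Private Information

### C.1 Proof of Proposition 4

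The $H$-Markov distributions with support $S$ are those for which $\log(\mu/\nu)$ is a sum of functions of $a_C$, $C\in H$. They form a manifold. Its tangent space at $\nu$ consists of the zero-mass elements of $\sum_{C\in H}\mathbb R^{S_C}\otimes\nu_{-C}$, so it equals $E$.

For (i), repeat the case $\kappa=0$ of the proof of Theorem 2, taking $\mu'$ to be $\mu$ conditioned on $S$. Conditioning on a product set preserves the factorization, and $\|\mu-\mu'\|_1\le2\mu(A\setminus S)$. The rest is unchanged.

For (ii), take $d$ from Lemma 7 and the open set of games from the proof of Theorem 1. The dimension of $E$ exceeds that of the target of $\Phi$ by $P_H(d)=\dim T$. Thus $\Phi$ restricted to $E$ is surjective. By the implicit function theorem, the $H$-Markov solutions of $\Phi=0$ near $\nu$ form a manifold with tangent space $T$. They are correlated equilibria. By Appendix B.1, all $n$ utilities are independent on $T$, which gives both conclusions. ∎

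### C.2 Proof of Proposition 5

Treat the types as players, and let $H$ be the complete bipartite network between the two agents' types. Each type's utility is an arbitrary sum of bilateral terms, one per neighbor. Thus $B_{i,J}=0$ unless $J$ consists of one neighbor of $i$, and all slacks depend only on the outcome.

**Genericity.** Parametrize the pairs $(u,\nu)$ as in Appendix A.3. The parameters are now $\nu$, the maps $B_{i,\{j\}}$, the payoff-difference vectors of each $i$ against each $\nu_j$, the payoffs to the reference actions, and the payoffs off the support. Indifference requires $i$'s payoff-difference vectors to sum to zero over $j$. This removes $d_i$ parameters, as many as $\nu_i$ adds.

The parameter space therefore has the same dimension as the space of games, and Lemma 5(a) holds with the same proof. The payoff gap of an unused action is a nonzero polynomial in $z$, so generically it does not vanish. The Jacobian is singular exactly at critical points of $z\mapsto u$. By Sard's theorem, the critical values form a semialgebraic set of measure zero.

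For generic payoffs, then, every equilibrium $\nu$ is regular and has $\dim\ker L_B=\kappa_H(d)$. Since the network is bipartite, invertibility of the Jacobian forces the entries of $d$ to have the same sum $D$ on both sides.

**Extremality is equivalent to $\kappa_H(d)=0$.** Suppose the outcome of $\nu$ is the midpoint of the outcomes of two correlated equilibria $\mu^\pm$. Both are supported on $S$. Their slacks within $S$ are nonnegative and average to zero, so $\Phi(\mu^\pm)=0$.

Expand $\mu^\pm$ about $\nu$. Equation (6) forces the singleton terms to vanish, and (7) places the link terms in $\ker L_B$. If $\kappa_H(d)=0$, both outcomes equal that of $\nu$. Conversely, a nonzero $\tau\in\ker L_B$ gives correlated equilibria $\nu\pm\varepsilon\sum_{I\in H_2}\tau_I\otimes\nu_{-I}$ with distinct outcomes.

**Evaluation of $\kappa_H(d)$.** If $D=0$, then $p=q=0$ and $\kappa_H(d)=0$. If $p=1$ or $q=1$, Lemma 4(a) removes the lone randomizing type on that side, so $\kappa_H(d)=0$. If $p=q=2$, the randomizing types form a cycle, which is tame, so again $\kappa_H(d)=0$.

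In the remaining cases, $p,q\ge2$ and $(p,q)\ne(2,2)$. We show $\kappa_H(d)>0$ by induction on $D$. Let $s$ and $t$ have the largest entries of $d$ on their respective sides.

If $d_s+d_t\le D$, then
$$P_H(d)=D^2-\sum_id_i^2\ge D(D-d_s-d_t)\ge0 .$$
Equality throughout would require $d_s=D/p$, $d_t=D/q$, and $1/p+1/q=1$, which forces $p=q=2$. So $\kappa_H(d)\ge P_H(d)>0$.

If $d_s+d_t>D$, then $d_s,d_t\ge2$, because each is at most $D-1$. The profile $d-e_s-e_t$ thus has the same $p$ and $q$, with sum $D-1$ on both sides. Lemma 4(b) and the induction hypothesis give $\kappa_H(d)\ge\kappa_H(d-e_s-e_t)>0$. ∎
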